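# Maximum-norm complexity analysis of a full-Newton step interior-point method for linear optimization and sufficient complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Darvay, Papp and Takács proved that the full-Newton step method generated by $\varphi(t)=t-\sqrt t$ solves a linear optimization problem in $O(\sqrt n\log\frac n\epsilon)$ iterations, starting from a feasible pair $x^0=s^0=e$. For the same direction and starting point we prove the bound $O(\Gamma\log\frac n\epsilon)$, where $\Gamma$ measures the maximum-norm sensitivity of the Newton system along the central path. In linear optimization $\Gamma\le3\sqrt n$, and $\Gamma$ is bounded independently of $n$ if the bandwidth and the condition numbers of the normal matrices on the path are bounded. The result also holds for sufficient horizontal linear complementarity problems. There $\Gamma\le 3\sqrt{1+\lambda}$, where $\lambda$ is defined like the handicap $\kappa$, with maxima in place of sums. The factor $\sqrt{1+\lambda}$ never exceeds $\sqrt{(1+4\kappa)n}$ and can be smaller by a factor of order $n$. It is also exact for each individual coefficient matrix: up to absolute constants, $1/\sqrt{1+\lambda}$ is the largest constant update parameter that works for all right-hand sides and centered starting points.

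**Keywords** Linear optimization · Linear complementarity problem · Interior-point method · Full-Newton step · Proximity measure

**Mathematics Subject Classification** 90C05 · 90C33 · 90C51

## 1 Introduction

The theory of interior-point methods (IPMs) for linear optimization (LO) grew out of the work of Karmarkar [10]. Its simplest algorithms take one full Newton step per iteration and reduce the barrier parameter by a fixed factor $1-\theta$; see Roos, Terlaky and Vial [18]. Darvay [2] obtained new search directions by applying a function $\varphi$ to the centering equation before linearizing it. Darvay, Papp and Takács [4] analysed $\varphi(t)=t-\sqrt t$ with $\theta=\frac1{27\sqrt n}$. Their Theorem 5.7 gives the iteration bound $O(\sqrt n\log\frac n\epsilon)$ for $x^0=s^0=e$.

Later work carried this theorem over to the $P_*(\kappa)$ linear complementarity problems (LCPs) of Kojima et al. [12], which contain LO as a case with $\kappa=0$. Darvay, Illés and Majoros [3] treated the same function $\varphi$, and Illés, Rigó and Török [9] treated a whole class of functions. Their bounds have the classical order $(1+\kappa)\sqrt n\log\frac n\epsilon$. Recently, Ma, Végh and Vladu [14] improved the linear dependence on $\kappa$. Their IPM reduces the gap by a constant factor in

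$$O\left(\min\left\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\right\}\right)\tag{1.1}$$

iterations. This is the best earlier bound in terms of $n$ and $\kappa$ that we know in the literature.

For LO, the factor $\sqrt n$ has been refined by changing the algorithm. Sonnevend, Stoer and Zhao [19] bounded the number of adaptive steps by a Euclidean curvature integral. Lee and Sidford [13] used varying weights to replace $n$ by the rank, up to logarithmic factors. For flow problems, Kathuria, Liu and Sidford [11] took steps limited by the maximum norm, solving an auxiliary convex problem for each step.

We keep the algorithm of [4] and change only $\theta$ and the proximity measure. For a feasible, centered starting point we prove the following.

1. The algorithm works with $\theta=\frac1{30\Gamma}$, where $\Gamma$ is a maximum-norm sensitivity along the central path (Theorem 5.8). The value of $\Gamma$ need not be known (Corollary 5.9).
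2. We have $\Gamma\le3\sqrt{1+\lambda}$, where $\lambda$ is a maximum-type analogue of the handicap. Since $1+\lambda\le(1+4\kappa)n$, this improves (1.1). Moreover, $\sqrt{1+\lambda}$ can be smaller than $\sqrt{(1+4\kappa)n}$ by a factor of order $n$.
3. For every coefficient matrix with finite $\lambda$, each $\theta\in(0,1)$ with $\theta\ge 5/\sqrt{1+\lambda}$ fails for some right-hand side and centered starting point (Theorem 6.1).

For LO the worst case over all data remains of order $\sqrt n$. We show that this order of $1/\theta$ is unavoidable for every indecomposable constraint matrix, if $b$ and $c$ are arbitrary. For particular data, however, $\Gamma$ can be much smaller, and we give a class of banded LO problems on which it is bounded independently of $n$.

A direct analysis in the maximum norm leads to $\theta$ of order $\Gamma^{-2}$, because the error of a Newton step is a product of two directions. Our main tool is a local norm in which the Newton process converges quadratically with an absolute constant.

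Several ingredients have precedents. Maximum-type constants appear in the LCP error bounds of Mathias and Pang [16] and Chen and Xiang [1]. Comparing local norms at nearby points is a basic idea of Nesterov and Nemirovskii [17]. The averaging in Lemma 5.1 goes back to Marcinkiewicz and Zygmund [15]. Lemma 5.2 is similar in spirit to the trace inequalities used for Riccati equations by Hansson, Maz'ya and Verbitsky [8].

Section 2 introduces the problems and the number $\lambda$. Section 3 describes the search direction and defines $\Gamma$. The algorithm and the new proximity measure are given in Section 4 and analysed in Section 5. Section 6 treats sharpness and special cases, and Section 7 concludes.

Products, quotients, roots, absolute values and inequalities of vectors are componentwise. The all-one vector is $e$, and $e_i$ is the $i$-th unit vector. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm, and use the same symbols for the induced matrix norms. The $j$-th row of a matrix $Y$ is $Y_j$, and $(\alpha)_+=\max\{\alpha,0\}$. In $O$-bounds containing $\log\frac n\epsilon$ we assume $\epsilon\le \frac n2$.

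## 2 The LO problem and its complementarity form

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and consider the primal-dual pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

After $y$ is eliminated, the optimality conditions become a horizontal LCP

$$Qx+Rs=\bar b,\qquad xs=0,\qquad x,s\ge0,\tag{2.1}$$

where $Q,R\in\mathbb R^{n\times n}$ and $[Q\ R]$ has rank $n$. We work with the general problem (2.1) and put

$$\mathcal L=\{(u,w):Qu+Rw=0\}.$$

This subspace has dimension $n$. For LO it equals $\ker A\times\operatorname{range}A^T$.

A pair $(x,s)>0$ with $Qx+Rs=\bar b$ is *strictly feasible*. It is a *$\mu$-center* if also $xs=\mu e$. The centers form the central path. As in [4], we assume that a center is available as a starting point. In LO the self-dual embedding [18] is the usual way to obtain $x^0=s^0=e$.

The problem has the $P_*(\kappa)$ property, where $\kappa\ge0$, if

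$$\sum_i(-u_iw_i)_+\le(1+4\kappa)\sum_i(u_iw_i)_+\qquad\text{for all }(u,w)\in\mathcal L.$$

It is called *sufficient* if this holds for some $\kappa$, and the least such $\kappa$ is its handicap. We use instead the number

$$\lambda=\sup\{-u_iw_i:\ (u,w)\in\mathcal L,\ uw\le e,\ 1\le i\le n\}.\tag{2.2}$$

By homogeneity, a finite $\lambda$ is the least nonnegative constant such that $\max_i(-u_iw_i)_+\le\lambda\max_i(u_iw_i)_+$ on $\mathcal L$.

If one product $u_iw_i$ is negative, then at most $n-1$ products are positive. Hence the $P_*(\kappa)$ property implies

$$\lambda\le(1+4\kappa)(n-1),\qquad 1+\lambda\le(1+4\kappa)n.\tag{2.3}$$

Conversely, a finite $\lambda$ gives the $P_*(\kappa)$ property with $1+4\kappa=\max\{1,\lambda n\}$. Thus $\lambda<\infty$ holds exactly for sufficient problems. **We assume $\lambda<\infty$ throughout.**

The estimate (2.3) can be very loose. Let $n\ge2$ and $\sigma\ge1$, and define $\mathcal L$ by $w_1=u_1$ and $w_j=u_j-2\sigma u_1$ for $j\ge2$. Then $u_jw_j=(u_j-\sigma u_1)^2-\sigma^2u_1^2$ for $j\ge 2$. Therefore $\lambda=\sigma^2$, whereas $1+4\kappa\ge(n-1)\sigma^2$. The ratio of $\sqrt{(1+4\kappa)n}$ to $\sqrt{1+\lambda}$ is at least $(n-1)/\sqrt2$.

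We also need the following standard fact:

$$\text{for positive vectors }\xi,\eta\text{, the map }\mathcal L\to\mathbb R^n,\ (u,w)\mapsto\xi u+\eta w,\text{ is bijective.}\tag{2.4}$$

Indeed, $\xi u+\eta w=0$ implies $uw\le0$. Since $\lambda<\infty$, we get $uw=0$, and so $u=w=0$. The claim follows from $\dim\mathcal L=n$.

## 3 Search directions

Let $(x,s)$ be strictly feasible, let $\mu>0$, and assume that $v=\sqrt{xs/\mu}>\frac e2$. Linearizing $\varphi(xs/\mu)=\varphi(e)$ with $\varphi(t)=t-\sqrt t$ gives the direction of [4]:

$$(\Delta x,\Delta s)\in\mathcal L,\qquad \frac{\Delta x}x+\frac{\Delta s}s=\frac{2(e-v)}{2v-e}.\tag{3.1}$$

For an arbitrary $(u,w)\in\mathcal L$ we use the notation

$$d_x=\frac ux,\qquad d_s=\frac ws,\qquad p=d_x+d_s,\qquad q=d_x-d_s.$$

Up to the factor $v$, this is the decomposition used in [4]. We have $4d_xd_s=p^2-q^2$. By (2.4), each $p\in\mathbb R^n$ comes from exactly one element of $\mathcal L$. Hence there is a matrix $U=U(x,s)$ such that

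$$q=Up.$$

Now let $\|t\|_\infty\le\frac12$, and consider the Newton system with perturbed coefficients

$$(e+t)d_x+(e-t)d_s=f,\qquad\text{that is,}\qquad p+tq=f.\tag{3.2}$$

By (2.4) it has a unique solution for each $f$, and $q=U(I+\operatorname{diag}(t)U)^{-1}f$. Define

$$G(x,s)=1+\max_{\|t\|_\infty\le1/2}\left\|U(I+\operatorname{diag}(t)U)^{-1}\right\|_\infty.$$

The function $G$ is continuous on positive pairs, because the maximum is taken over a fixed compact set. Given the initial value $\mu^0$, we define the *sensitivity of the central path* by

$$\Gamma=\sup\{G(x,s):\ (x,s)\text{ is a }\mu\text{-center},\ 0<\mu\le\mu^0\}.\tag{3.3}$$

Clearly $\Gamma\ge1$, and Lemma 5.7 shows that $\Gamma$ is finite. Note that $\Gamma$ depends on $\bar b$, whereas $\lambda$ depends only on $Q$ and $R$.

## 4 The primal-dual algorithm

We first construct the proximity measure. A *test pair* at $(x,s)$ is a pair of matrices $Y,Z\in\mathbb R^{n\times k}$, with arbitrary $k\ge1$, such that $Y\ne0$ and $Z=U^TY$. For a test pair put

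$$\rho_j=\sqrt{\|Y_j\|^2+\|Z_j\|^2},\qquad \Psi=\sum_j\frac{\|Y_j\|^2}{\rho_j}>0.$$

Here and below, terms with a zero denominator $\rho_j$ are omitted. For $h\in\mathbb R^n$ let

$$\|h\|_{x,s}=\sup\frac1\Psi\sum_j\rho_j|h_j|,\tag{4.1}$$

where the supremum is over all test pairs at $(x,s)$. This expression is absolutely homogeneous and subadditive, so by Lemma 5.1 it is a norm. It is also monotone: $|h|\le|h'|$ implies $\|h\|_{x,s}\le\|h'\|_{x,s}$.

Our proximity measure is

$$\delta(x,s;\mu)=\|e-v^2\|_{x,s}.$$

It is used only in the analysis. The algorithm, shown in Fig. 1, never evaluates it.

> **Input:** an accuracy $\epsilon>0$, an update parameter $0<\theta<1$ (default $\theta=\frac1{30\Gamma}$), and a $\mu^0$-center $(x^0,s^0)$.
>
> **begin**
>
> &emsp;$x:=x^0$; $s:=s^0$; $\mu:=\mu^0$;
>
> &emsp;**while** $x^Ts>\epsilon$ **do**
>
> &emsp;&emsp;solve (3.1);
>
> &emsp;&emsp;$x:=x+\Delta x$; $s:=s+\Delta s$; $\mu:=(1-\theta)\mu$;
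>
> **end**

**Fig. 1** The algorithm of [4] with the new update parameter

## 5 Convergence analysis

Throughout this section $(x,s)$ is strictly feasible. We begin by comparing the local norm with the maximum norm.

**Lemma 5.1** *For every $h\in\mathbb R^n$,*

$$\|h\|_\infty\le\|h\|_{x,s}\le G(x,s)\|h\|_\infty.$$

*Proof* The test pair with $Y=e_i$ has $\rho_i\ge1$ and $\Psi=1/\rho_i$. Thus $\|h\|_{x,s}\ge\rho_i^2|h_i|\ge|h_i|$, which proves the first inequality.

Write $G=G(x,s)$. Let $y\in\mathbb R^n$ and $z=U^Ty$. Choose $t$ with $\|t\|_\infty\le\frac12$ such that $|y_j+t_jz_j|=(|y_j|-|z_j|/2)_+$ for all $j$. Solve (3.2) with $f=\operatorname{sign}(z)$. Then $\|q\|_\infty\le G-1$ and $z^Tp=y^Tq$, so

$$\sum_j|z_j|=z^T(p+tq)=(y+tz)^Tq\le(G-1)\sum_j\left(|y_j|-\frac{|z_j|}2\right)_+.\tag{5.1}$$

Now let $(Y,Z)$ be a test pair and let $g$ be a standard Gaussian vector in $\mathbb R^k$. Apply (5.1) to $y=Yg$ and $z=Zg$, and take expectations. We use the identities

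$$(|\alpha|-|\beta|)_+=\frac{|\alpha+\beta|+|\alpha-\beta|}2-|\beta|,\qquad \mathbb E|\xi^Tg|=\sqrt{2/\pi}\,\|\xi\|.$$

They give

$$\sum_j\|Z_j\|\le(G-1)\sum_j\left(\frac{\|Y_j+Z_j/2\|+\|Y_j-Z_j/2\|}2-\frac{\|Z_j\|}2\right).$$

The $j$-th term on the right vanishes if $\rho_j=0$. Otherwise, by the parallelogram law, it is at most

$$\sqrt{\|Y_j\|^2+\tfrac14\|Z_j\|^2}-\tfrac12\|Z_j\|
=\frac{\|Y_j\|^2}{\sqrt{\|Y_j\|^2+\frac14\|Z_j\|^2}+\frac12\|Z_j\|}\le\frac{\|Y_j\|^2}{\rho_j}.$$

The last step holds because the square of the middle denominator is at least $\rho_j^2$. Hence $\sum_j\|Z_j\|\le(G-1)\Psi$, and

$$\sum_j\rho_j=\sum_j\frac{\|Y_j\|^2+\|Z_j\|^2}{\rho_j}\le\Psi+\sum_j\|Z_j\|\le G\Psi.$$

The second inequality now follows from (4.1). □

The next lemma is the central estimate. Its constant does not depend on $U$ or $n$.

**Lemma 5.2** *If $q=Up$, then*

$$\|q^2\|_{x,s}\le4\|p\|_{x,s}^2,\qquad\|p^2\|_{x,s}\le\|p\|_{x,s}^2,\qquad\|q\|_\infty\le2\|p\|_{x,s}.$$

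*Proof* Let $\beta=\|p\|_{x,s}$. We may assume $\beta>0$. Fix a test pair $(Y,Z)$ with associated $\rho$ and $\Psi$, and put

$$y=\frac{\rho q}{2\beta},\qquad z=U^Ty,\qquad W=\sum_j\rho_jq_j^2.$$

Append $y$ to $Y$ and $z$ to $Z$ as new columns. The result is again a test pair. Denote its associated quantities by $\tilde\rho$ and $\tilde\Psi$. We have $\tilde\rho\ge\rho$ and $\tilde\rho\ge|z|$. If $\rho_j=0$, then $Y_j=0$ and $y_j=0$. Therefore

$$\tilde\Psi\le\Psi+\sum_j\frac{y_j^2}{\rho_j}=\Psi+\frac W{4\beta^2}.$$

Applying the definition of $\|p\|_{x,s}$ to the enlarged pair, we obtain

$$\frac W{2\beta}=y^Tq=z^Tp\le\sum_j\tilde\rho_j|p_j|\le\beta\tilde\Psi\le\beta\Psi+\frac W{4\beta}.$$

Thus $W\le4\beta^2\Psi$, which proves the first inequality. Monotonicity and Lemma 5.1 give $\|p^2\|_{x,s}\le\|p\|_\infty\beta\le\beta^2$ and $\|q\|_\infty^2\le\|q^2\|_{x,s}\le4\beta^2$. □

We now show that a step with small $\|p\|_{x,s}$ is strictly feasible and changes the local norm only slightly.

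**Lemma 5.3** *Let $(u,w)\in\mathcal L$, and suppose that $\alpha=\frac32\|p\|_{x,s}<1$. Then $\|d_x\|_\infty\le\alpha$ and $\|d_s\|_\infty\le\alpha$, so $(x_+,s_+)=(x+u,s+w)$ is strictly feasible. Moreover, for every $h$,*

$$\left(\frac{1-\alpha}{1+\alpha}\right)^2\|h\|_{x,s}\le\|h\|_{x_+,s_+}\le\left(\frac{1+\alpha}{1-\alpha}\right)^2\|h\|_{x,s}.$$

*Proof* Since $d_x=\frac{p+q}2$ and $d_s=\frac{p-q}2$, the first assertion follows from Lemmas 5.1 and 5.2.

The relation $Z=U^TY$ is equivalent to

$$(Y-Z)^T\frac{u'}x=(Y+Z)^T\frac{w'}s\qquad\text{for all }(u',w')\in\mathcal L.$$

We have $x_+=x(e+d_x)$ and $s_+=s(e+d_s)$. Hence the formulas

$$Y^+-Z^+=\operatorname{diag}(e+d_x)(Y-Z),\qquad Y^++Z^+=\operatorname{diag}(e+d_s)(Y+Z)$$

define a bijection between the test pairs at $(x,s)$ and those at $(x_+,s_+)$. From $2\rho_j^2=\|Y_j-Z_j\|^2+\|Y_j+Z_j\|^2$ we get

$$(1-\alpha)\rho\le\rho^+\le(1+\alpha)\rho.\tag{5.2}$$

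Furthermore, $Y_j^+-Y_j=\frac12(p_jY_j-q_jZ_j)$ and $\|Z_j\|\le\rho_j$. The triangle inequality and Lemma 5.2 yield

$$\left(\sum_j\frac{\|Y_j^+-Y_j\|^2}{\rho_j}\right)^{1/2}\le\frac{\|p\|_\infty}2\sqrt\Psi+\frac12\left(\sum_j\rho_jq_j^2\right)^{1/2}\le\alpha\sqrt\Psi.$$

Consequently, $\sum_j\|Y_j^+\|^2/\rho_j$ lies between $(1-\alpha)^2\Psi$ and $(1+\alpha)^2\Psi$. By (5.2),

$$\frac{(1-\alpha)^2}{1+\alpha}\Psi\le\Psi^+\le\frac{(1+\alpha)^2}{1-\alpha}\Psi.$$

Substituting these bounds and (5.2) into (4.1) completes the proof. □

From now on $x_+=x+\Delta x$ and $s_+=s+\Delta s$ denote the result of the full-Newton step (3.1). The next lemma establishes quadratic convergence.

**Lemma 5.4** *Let $\delta=\delta(x,s;\mu)\le\frac1{10}$. Then $v>\frac e2$, and the step (3.1) satisfies $\alpha=\frac32\|p\|_{x,s}\le1.725\,\delta$. The pair $(x_+,s_+)$ is strictly feasible, and*

$$\delta(x_+,s_+;\mu)\le4.5\,\delta^2.$$

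*Proof* By Lemma 5.1, $0.9e\le v^2\le1.1e$. Thus $v>\frac e2$ and $2v^2+v-e\ge1.74e$. Since

$$p=\frac{2(e-v)}{2v-e}=\frac{2(e-v^2)}{2v^2+v-e},$$

monotonicity gives $\|p\|_{x,s}\le1.15\,\delta$. Hence $\alpha\le1.725\,\delta\le0.1725$, and Lemma 5.3 applies.

Let $v_+^2=x_+s_+/\mu=v^2\left(e+p+\frac{p^2-q^2}4\right)$. We have

$$v^2(e+p)-e=\frac{(v-e)^2}{2v-e}=\frac{(2v-e)p^2}4,$$

and therefore

$$v_+^2-e=\frac{(v^2+2v-e)p^2-v^2q^2}4.$$

This is identity (5.6) of [4] in our scaling. From $0<2v-e\le v^2$ we obtain $|e-v_+^2|\le\frac{1.1}4(2p^2+q^2)$. By Lemma 5.2,

$$\|e-v_+^2\|_{x,s}\le1.65\,\|p\|_{x,s}^2\le2.19\,\delta^2.$$

Passing to the norm at $(x_+,s_+)$ costs a factor of at most $(1.1725/0.8275)^2<2.01$. The claim follows because $2.01\cdot2.19<4.5$. □

The number $\Gamma$ involves only points of the central path. The following lemma transfers it to nearby points.

**Lemma 5.5** *If $0<\mu\le\mu^0$ and $\delta(x,s;\mu)\le0.045$, then $\|e\|_{x,s}\le\frac32\Gamma$.*

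*Proof* Starting from $(x,s)$, repeat the step (3.1) with $\mu$ fixed. Denote the resulting pairs by $(x^{(j)},s^{(j)})$, $j\ge0$, and the corresponding quantities of Lemma 5.4 by $\delta_j$ and $\alpha_j$. By induction, $\delta_{j+1}\le4.5\,\delta_j^2\le0.2025\,\delta_j$. Hence

$$\sum_j\alpha_j\le\frac{1.725\cdot0.045}{1-0.2025}<0.1.$$

Step $j$ multiplies each coordinate by a number in $[1-\alpha_j,1+\alpha_j]$. The pairs therefore converge to a strictly feasible pair $(x^*,s^*)$. Since $\delta_j\to0$, Lemma 5.1 shows that this pair is a $\mu$-center.

Using $\log\frac{1+\alpha}{1-\alpha}\le\frac{2\alpha}{1-\alpha^2}$, we get

$$\prod_j\left(\frac{1+\alpha_j}{1-\alpha_j}\right)^2\le\exp\left(\frac{0.4}{0.99}\right)<\frac32.$$

By Lemmas 5.3 and 5.1, $\|e\|_{x,s}\le\frac32G(x^{(j)},s^{(j)})$ for every $j$. The continuity of $G$ gives $\|e\|_{x,s}\le\frac32G(x^*,s^*)\le\frac32\Gamma$. □

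We can now analyse a complete iteration.

**Lemma 5.6** *Let $0<\mu\le\mu^0$, $\delta(x,s;\mu)\le\frac1{10}$ and $\mu_+=(1-\theta)\mu$, where $0<\theta\le\frac1{30\Gamma}$. Then $\delta(x_+,s_+;\mu_+)<\frac1{10}$.*

*Proof* Lemma 5.4 gives $\delta(x_+,s_+;\mu)\le0.045$. Hence $\|e\|_{x_+,s_+}\le\frac32\Gamma$ by Lemma 5.5. We have

$$e-\frac{x_+s_+}{\mu_+}=\frac{e-v_+^2-\theta e}{1-\theta}.$$

Since $\theta\le\frac1{30}$, it follows that

$$\delta(x_+,s_+;\mu_+)\le\frac{0.045+\frac32\theta\Gamma}{1-\theta}\le\frac{30}{29}\cdot0.095<\frac1{10}.\qquad\square$$

It remains to bound $\Gamma$ in terms of the coefficient matrices.

**Lemma 5.7** *We have $\Gamma\le3\sqrt{1+\lambda}$.*

*Proof* Let $xs=\mu e$, and consider (3.2) with $\|t\|_\infty\le\frac12$ and $\|f\|_\infty\le1$. Then $(e-t^2)d_xd_s\le f^2/4$, so $d_xd_s\le e/3$. Since $uw=\mu d_xd_s$, definition (2.2) gives $d_xd_s\ge-\lambda e/3$. Also $|p_i|\le1+|q_i|/2$. Therefore

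$$q_i^2=p_i^2-4(d_xd_s)_i\le\left(1+\frac{|q_i|}2\right)^2+\frac{4\lambda}3.$$

This is equivalent to $\left(|q_i|-\frac23\right)^2\le\frac{16}9(1+\lambda)$. Hence $|q_i|\le2\sqrt{1+\lambda}$, and $G(x,s)\le3\sqrt{1+\lambda}$. □

**Theorem 5.8** *Consider an LO problem or, more generally, a problem (2.1) with $\lambda<\infty$. Let $(x^0,s^0)$ be a $\mu^0$-center, $0<\epsilon<n\mu^0$ and $0<\theta\le\frac1{30\Gamma}$. Then all iterates of the algorithm in Fig. 1 are well defined and strictly feasible, and $x^Ts\le\epsilon$ holds after at most*

$$\left\lceil\frac1\theta\log\frac{2n\mu^0}\epsilon\right\rceil$$

*iterations. In particular, if $x^0=s^0=e$, the default value of $\theta$ gives*

$$O\left(\Gamma\log\frac n\epsilon\right)$$

*iterations. The value $\theta=\frac1{90\sqrt{1+\lambda}}$ is always admissible, and for this starting point it gives*

$$O\left(\sqrt{1+\lambda}\,\log\frac n\epsilon\right)$$

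*iterations.*

*Proof* Initially $\delta=0$. By Lemmas 5.4 and 5.6, all steps are defined and strictly feasible, and $\delta\le\frac1{10}$ holds at the start of each iteration. By Lemma 5.1, after $k$ iterations

$$x^Ts\le1.1\,n(1-\theta)^k\mu^0\le2n\mu^0\exp(-k\theta).$$

This proves the iteration bound. The last assertion follows from Lemma 5.7. □

For LO we have $1+\lambda\le n$, so the theorem contains the complexity bound of [4, Theorem 5.7]. For $P_*(\kappa)$ problems, even the crude estimate (2.3) gives $O(\sqrt{(1+\kappa)n})$ iterations per constant-factor reduction of the gap. This improves the two terms in (1.1) by the factors $\sqrt{1+\kappa}$ and $n^{5/8}$, respectively.

A standard restarting scheme removes the need to know $\Gamma$ or $\lambda$.

**Corollary 5.9** *Let the problem, the starting point and $\epsilon$ be as in Theorem 5.8. Run the algorithm from $(x^0,s^0)$ with $\theta=\frac12,\frac14,\frac18,\ldots$ in turn. Abandon a run as soon as an iteration ends with a pair that is not positive or with $\|e-xs/\mu\|_\infty>\frac1{10}$. Then a strictly feasible pair with $x^Ts\le\epsilon$ is found after a total of at most*

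$$120\,\Gamma\left(1+\log\frac{2n\mu^0}\epsilon\right)$$

*iterations.*

*Proof* Until a run is abandoned, its next step is defined and $x^Ts\le1.1n\mu$. Each run therefore has at most $\frac1\theta\left(1+\log\frac{2n\mu^0}\epsilon\right)$ iterations. The first value with $\theta\le\frac1{30\Gamma}$ satisfies $\frac1\theta<60\Gamma$, and its run is not abandoned, by Lemmas 5.1, 5.4 and 5.6. Hence the values $\frac1\theta$ that are used sum to less than $120\Gamma$. □

## 6 Sharpness and special cases

### 6.1 The best update parameter for a given matrix

The admissible value $\frac1{90\sqrt{1+\lambda}}$ has the best possible order for every pair $(Q,R)$.

**Theorem 6.1** *Fix $Q$ and $R$ with $\lambda<\infty$. Let $\frac5{\sqrt{1+\lambda}}\le\theta<1$ and $0<\epsilon<n$. Then there are a right-hand side $\bar b$ and a $1$-center $(x^0,s^0)$ such that the second step of the algorithm in Fig. 1 produces a negative coordinate.*

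*Proof* Every pair $(x,e/x)$ with $x>0$ is a $1$-center for a suitable $\bar b$. We construct the required pair by two rescalings.

Let $(u,w)\in\mathcal L$ satisfy $4uw\le e$. For each $j$ we can choose $x_j>0$ with $|u_j/x_j+w_jx_j|\le1$. Indeed, the minimum of this expression is $2\sqrt{u_jw_j}$ if $u_jw_j>0$, and its infimum is zero otherwise. At $(x,e/x)$ we then have $\|p\|_\infty\le1$ and $q^2\ge-4uw$. By (2.2), we can thus choose $x>0$ such that $U=U(x,e/x)$ satisfies

$$\|U\|_\infty>\sqrt\lambda-1.$$

Take a row $i$ of $U$ with the largest absolute sum. Its positive entries or its negative entries contribute at least half of that sum. By perturbing the corresponding indicator vector, we find $p\in(0,1]^n$ such that $q=Up$ has $|q_i|>(\sqrt\lambda-1)/2$. Let $d_x=\frac{p+q}2$ and $d_s=\frac{p-q}2$.

For each $j$, the function $\xi\mapsto(d_x)_j/\xi+(d_s)_j\xi$ on $(0,\infty)$ has the value $p_j\le1$ at $\xi=1$. It is unbounded above, because one of its coefficients is positive. So it equals $1$ at some $\xi_j>0$. Put

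$$x^0=x\xi,\qquad s^0=\frac e{x^0},\qquad d_x^0=\frac{d_x}\xi,\qquad d_s^0=d_s\xi.$$

Then $(x^0d_x^0,s^0d_s^0)\in\mathcal L$ and $d_x^0+d_s^0=e$. Moreover, $(d_x^0-d_s^0)^2=e-4d_xd_s\ge q^2$. Consequently,

$$\max\{(d_x^0)_i,(d_s^0)_i\}\ge\frac{1+|q_i|}2>\frac{1+\sqrt\lambda}4\ge\frac{\sqrt{1+\lambda}}4.\tag{6.1}$$

Let $\bar b=Qx^0+Rs^0$ and start the algorithm at $(x^0,s^0)$. The first step is zero. In the second iteration $v=e/\eta$ with $\eta=\sqrt{1-\theta}$. The right-hand side of (3.1) is then $-\beta e$, where

$$\beta=\frac{2(1-\eta)}{2-\eta}=\frac{2\theta}{(2-\eta)(1+\eta)}\ge\frac{8\theta}9.$$

Thus $x_+=x^0(e-\beta d_x^0)$ and $s_+=s^0(e-\beta d_s^0)$. Since $\beta\sqrt{1+\lambda}/4\ge\frac{10}9$, inequality (6.1) shows that one coordinate is negative. □

### 6.2 Linear optimization

In LO, the data constructed in Theorem 6.1 are $b=Ax^0$ and $c=s^0$, and $\lambda$ can be determined exactly.

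A *circuit* of $A$ is a minimal linearly dependent set of columns. Two distinct columns belong to the same *block* if some circuit contains both. It is a basic fact of matroid theory that the blocks partition the columns, and that $\ker A$ and $\operatorname{range}A^T$ are direct sums over the blocks. We call $A$ *indecomposable* if it has one block. The next proof uses the link between connectedness and bounded cells of hyperplane arrangements (compare [6]), which we derive directly.

**Proposition 6.2** *For an LO problem, $1+\lambda$ equals the size of the largest block of $A$.*

*Proof* For $(u,w)\in\mathcal L$, the products $u_jw_j$ sum to zero on each block. This gives the upper bound. For the lower bound we may assume that $A$ is indecomposable, has full row rank and has columns $a_1,\ldots,a_n$ with $n\ge2$.

For $j\ge2$ consider the rational function

$$F_j(d)=a_j^T(A\operatorname{diag}(d)A^T)^{-1}a_1.$$

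Take a circuit containing $a_1$ and $a_j$, remove $a_1$, and extend the remaining columns to a basis. At the indicator vector of this basis, $F_j$ equals the coefficient of $a_j$ in the expansion of $a_1$, which is nonzero. Hence there is $d>0$ with $F_j(d)\ne0$ for all $j\ge2$. Put

$$w^0=A^T(A\operatorname{diag}(d)A^T)^{-1}a_1,\qquad u^0=dw^0-e_1.$$

Then $Au^0=0$ and $u_j^0w_j^0=d_jF_j(d)^2>0$ for $j\ge2$. The set

$$\{u\in\ker A:\ u_1=u_1^0,\ u_jw_j^0>0\text{ for }j\ge2\}$$

is therefore nonempty. It is bounded because $u^Tw^0=0$ on $\ker A$. So $\sum_{j\ge2}\log|u_j|$ attains its maximum on this set at some $u$. The optimality condition gives $w\in\operatorname{range}A^T$ with $w_j=1/u_j$ for $j\ge2$. From $u^Tw=0$ we obtain $u_1w_1=-(n-1)$, and hence $\lambda\ge n-1$. □

Thus, for every indecomposable $A$, the order $1/\sqrt n$ used in [4] cannot be improved uniformly in $b$ and $c$. The number $\Gamma$ takes these vectors into account, and it can be much smaller than $\sqrt n$. We show this with the polynomial approximation method of Demko, Moss and Smith [5].

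**Proposition 6.3** *Suppose that the columns $a_i$ and $a_j$ have disjoint supports whenever $|i-j|>\ell$, where $\ell\ge1$ is an integer. Suppose also that the spectral condition number of $A\operatorname{diag}(x^2)A^T$ is at most $\chi$ at all $\mu$-centers with $\mu\le\mu^0$. Then*

$$\Gamma\le17\sqrt\ell\,\chi^{1/4}.$$

*Proof* Consider (3.2) at such a center, with $\|f\|_\infty\le1$. Put $\omega=\sqrt{(e-t)/(e+t)}$ and $B=A\operatorname{diag}(x\omega)$. Let $\Pi$ be the orthogonal projector onto $\ker B$. We have $d_x/\omega\in\ker B$ and $\omega d_s\in\operatorname{range}B^T$, and the sum of these vectors is $f/\sqrt{e-t^2}$. Hence

$$q=\frac{2d_x-f}{e-t}=\frac2{\sqrt{e-t^2}}\,\Pi\left(\frac f{\sqrt{e-t^2}}\right)-\frac f{e-t},$$

and so $\|q\|_\infty\le\frac83\|\Pi\|_\infty+2$.

Since $e/3\le\omega^2\le3e$, the ratio of any two nonzero eigenvalues of $B^TB$ is at most $9\chi$. Let $k=\lceil3\sqrt\chi\rceil\le4\sqrt\chi$. A shifted Chebyshev polynomial $\psi$ of degree $k$ satisfies $\psi(0)=1$ and, at these eigenvalues,

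$$|\psi|\le2\left(\frac{3\sqrt\chi-1}{3\sqrt\chi+1}\right)^k\le2\exp(-2)<\frac13.$$

Thus $\|\Pi-\psi(B^TB)^r\|\le3^{-r}$ for every integer $r\ge0$.

The $(i,j)$ entry of $\psi(B^TB)^r$ vanishes if $|i-j|>rk\ell$. For fixed $i$, the at most $2k\ell$ entries $\Pi_{ij}$ with $rk\ell<|i-j|\le(r+1)k\ell$ therefore have Euclidean norm at most $3^{-r}$. Summing over $r$ and adding the diagonal entry gives $\|\Pi\|_\infty\le1+\frac32\sqrt{2k\ell}$. Consequently,

$$\Gamma\le\frac{17}3+8\sqrt2\,\sqrt\ell\,\chi^{1/4}\le17\sqrt\ell\,\chi^{1/4}.\qquad\square$$

**Example** Consider the LO formulation of a controlled birth–death chain with $m$ states, $k$ actions per state and discount factor $\gamma\in(0,1)$. Here $n=km$, $b=e$, and $c$ is arbitrary. The column of state $i$ and action $a$ is $e_i-\gamma\pi_{ia}$, where $\pi_{ia}$ is a probability vector supported on $\{i-1,i,i+1\}$. Ordering the columns by state, we may take $\ell=3k$.

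Put $H=\sum_{r\ge0}(2r+1)\gamma^r$. If $P$ is a tridiagonal stochastic matrix, all row and column sums of the nonnegative matrix $(I-\gamma P^T)^{-1}$ are at most $H$. So is its spectral norm.

For feasible $x>0$, the sums $\nu_i=\sum_ax_{ia}$ satisfy $\nu=e+\gamma P^T\nu$ for such a matrix $P$. Hence $e\le\nu\le He$. In each state, choose an action with $x_{ia}\ge1/k$. The chosen columns form a matrix $I-\gamma\tilde P^T$, where $\tilde P$ is again tridiagonal and stochastic. The least eigenvalue of $A\operatorname{diag}(x^2)A^T$ is therefore at least $(kH)^{-2}$.

The absolute column sums of $A$ are at most $2$ and its absolute row sums are at most $3k$. So the largest eigenvalue is at most $H^2\|A\|^2\le6kH^2$, and we may take $\chi=6k^3H^4$. For fixed $k$ and $\gamma$, the algorithm started at a $\mu^0$-center thus needs $O\left(\log\frac{2n\mu^0}\epsilon\right)$ iterations, although the rank of $A$ grows linearly with $n$.

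### 6.3 Discounted games

Consider a two-player turn-based stochastic game with $n$ states, two actions per state and discount factor $\gamma\in(0,1)$. Let $P^1,P^2$ be the stochastic matrices and $c^1,c^2$ the reward vectors of the two actions. Let $E$ be the diagonal matrix with entries $1$ at the states of the maximizer and $-1$ at the other states. The optimality equations for the value vector $y$ are

$$x=E(y-c^1-\gamma P^1y)\ge0,\qquad s=E(y-c^2-\gamma P^2y)\ge0,\qquad xs=0.$$

Eliminating $y$ gives a problem of the form (2.1). Hansen and Ibsen-Jensen [7] showed that the worst-case handicap of the LCP formulation of these games is $\Theta(n/(1-\gamma)^2)$. In contrast, $\lambda$ is bounded independently of $n$.

**Proposition 6.4** *For this problem, $\sqrt{1+\lambda}\le\frac1{1-\gamma}$. Hence, from a $\mu^0$-center and for $0<\epsilon<n\mu^0$, the algorithm with $\theta=\frac{1-\gamma}{90}$ stops after at most $\left\lceil\frac{90}{1-\gamma}\log\frac{2n\mu^0}\epsilon\right\rceil$ iterations.*

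*Proof* The elements of $\mathcal L$ have the form $u=E(y-\gamma P^1y)$, $w=E(y-\gamma P^2y)$. Suppose that $uw\le e$. At an index $j$ with $|y_j|=\|y\|_\infty$ we have $u_jw_j\ge(1-\gamma)^2\|y\|_\infty^2$. Hence $\|y\|_\infty\le\frac1{1-\gamma}$. For every $i$,

$$-u_iw_i\le\frac{(u_i-w_i)^2}4\le\gamma^2\|y\|_\infty^2\le\frac{\gamma^2}{(1-\gamma)^2}.$$

Thus $1+\lambda\le(1-\gamma)^{-2}$, and Theorem 5.8 applies. □

Value iteration has the same dependence on $\gamma$, so this is not a faster way of solving games. It shows that on a natural class of LCPs the factor $\sqrt{(1+\kappa)n}$ can overestimate the iteration count of the IPM by a factor of order $n$.

## 7 Conclusion

We analysed the method of Darvay, Papp and Takács in a new local norm, in which the constant of quadratic convergence depends neither on the dimension nor on the handicap. For a centered starting point, this replaces the factor $\sqrt n$ in their theorem by the sensitivity $\Gamma$ of the central path, and the result holds for all sufficient horizontal LCPs.

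For each pair of coefficient matrices, the largest constant update parameter that works for all right-hand sides and centered starting points has order $1/\sqrt{1+\lambda}$. In LO this gives no gain in the worst case, but $\Gamma$ yields logarithmic iteration bounds for well-conditioned banded problems. Our lower bound concerns full steps with a constant $\theta$. It does not restrict methods with adaptive updates or varying weights.

## References

1. X. Chen, S. Xiang, Computation of error bounds for P-matrix linear complementarity problems. Math. Program. **106**, 513–525 (2006)
2. Zs. Darvay, New interior point algorithms in linear programming. Adv. Model. Optim. **5**(1), 51–92 (2003)
3. Zs. Darvay, T. Illés, Cs. Majoros, Interior-point algorithm for sufficient LCPs based on the technique of algebraically equivalent transformation. Optim. Lett. **15**, 357–376 (2021)
4. Zs. Darvay, I.-M. Papp, P.-R. Takács, Complexity analysis of a full-Newton step interior-point method for linear optimization. Period. Math. Hung. **73**, 27–42 (2016)
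5. S. Demko, W.F. Moss, P.W. Smith, Decay rates for inverses of band matrices. Math. Comp. **43**, 491–499 (1984)
6. C. Greene, T. Zaslavsky, On the interpretation of Whitney numbers through arrangements of hyperplanes, zonotopes, non-Radon partitions, and orientations of graphs. Trans. Amer. Math. Soc. **280**, 97–126 (1983)
7. T.D. Hansen, R. Ibsen-Jensen, The complexity of interior point methods for solving discounted turn-based stochastic games, in *CiE 2013*, Lecture Notes in Computer Science, vol. 7921 (Springer, 2013)
8. K. Hansson, V.G. Maz'ya, I.E. Verbitsky, Criteria of solvability for multidimensional Riccati equations. Ark. Mat. **37**, 87–120 (1999)
9. T. Illés, P.R. Rigó, R. Török, Unified approach of interior-point algorithms for $P_*(\kappa)$-LCPs using a new class of algebraically equivalent transformations. J. Optim. Theory Appl. **202**, 27–49 (2024)
10. N. Karmarkar, A new polynomial-time algorithm for linear programming. Combinatorica **4**(4), 373–395 (1984)
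11. T. Kathuria, Y.P. Liu, A. Sidford, Unit capacity maxflow in almost $O(m^{4/3})$ time, in *Proceedings of FOCS* (2020)
12. M. Kojima, N. Megiddo, T. Noma, A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science, vol. 538 (Springer, 1991)
13. Y.T. Lee, A. Sidford, Solving linear programs with $\widetilde O(\sqrt{\mathrm{rank}})$ linear system solves. arXiv:1910.08033 (2019)
14. H. Ma, L.A. Végh, A. Vladu, Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)
15. J. Marcinkiewicz, A. Zygmund, Quelques inégalités pour les opérations linéaires. Fund. Math. **32**, 115–121 (1939)
16. R. Mathias, J.-S. Pang, Error bounds for the linear complementarity problem with a P-matrix. Linear Algebra Appl. **132**, 123–136 (1990)
17. Y. Nesterov, A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM, 1994)
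18. C. Roos, T. Terlaky, J.-Ph. Vial, *Theory and Algorithms for Linear Optimization: An Interior Point Approach* (Wiley, 1997)
19. G. Sonnevend, J. Stoer, G. Zhao, On the complexity of following the central path of linear programs by linear extrapolation II. Math. Program. **52**, 527–553 (1991)
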